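# The Price of the Partition: A Tight Scaling Law for TopK Sparse Autoencoders in Dimension, Width and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A TopK sparse autoencoder (SAE) of width $d$ on $\mathbb R^n$ is affine on the cells of a $K^{\text{th}}$-order power diagram, of which there can be $\binom dK$. We determine how much accuracy this geometry permits, for every log-concave distribution and every width. Put $\Gamma_m=1+K((d/K)^{2/m}-1)$. For $K\le n$, the largest number of cells over which an encoder can spread the data is $\Theta(\Gamma_n)^{n/2}$. For isotropic data and $K\le n/2$, the best relative squared error of rank-$K$ local PCA on such a diagram is $\Theta(1/\Gamma_{n-K})$. All constants are universal. No nonlinear decoder improves this order, and an ordinary weight-tied SAE attains it whenever $K\log(d/K)\le n^2$. In this range, sharing decoding vectors between cells therefore costs only a constant factor, whereas the partition can cost an exponential factor in width. For $K=n/2$, relative error $\varepsilon$ requires width $ne^{\Theta(1/\varepsilon)}$, while matching pursuit needs only $O(n/\varepsilon^2)$ atoms. The proof pulls the cells apart with a monotone map and applies the Blaschke–Santaló inequality.

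## 1 Introduction

SAEs explain a network's activations through a few active features at a time. Whatever they fail to reconstruct goes unexplained, so it matters how quickly their error falls as width and sparsity grow. This has mostly been studied by fitting empirical scaling laws [11].

Budd et al. [4] approached SAEs through spline geometry. They showed that TopK encoders produce exactly the $K^{\text{th}}$-order power diagrams, with $\binom dK$ possible cells. They then compared SAEs with the optimal piecewise affine autoencoder, which runs principal component analysis (PCA) on each region of a freely chosen partition. They attributed its greater accuracy to its using a different encoding and decoding in each region, and left the optimum with shared decoding vectors for future work. An SAE is, however, restricted in two ways: its decoding vectors are shared, and its partition is a $K^{\text{th}}$-order power diagram. Which restriction is the expensive one?

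The closest results we know of do not answer this. O'Neill et al. [15] proved that a one-layer encoder cannot recover every sparse code exactly, which gives no rate. Shevchenko et al. [16] found sharp limits on Gaussian data for odd coordinatewise activations and linear decoders. Covering bounds for sparse dictionaries [1, 8] hold for every encoder, so they cannot separate TopK from iterative sparse coding. In the other direction, Dasgupta and Tosh [9] showed that random winner-take-all codes on the sphere achieve error of order $(K/d)^{1/(n-1)}$ when $K\gtrsim n\log d$, with dimension-dependent constants.

In this work, we:

I. *Count* the cells that carry a log-concave distribution, up to a universal constant per dimension. (Section 2, proofs in Appendix A)

II. *Determine* the optimal reconstruction error up to a universal constant, with a lower bound that holds for every encoder and every decoder. (Section 3.1, proofs in Appendix B)

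III. *Separate* the two restrictions, and find the spectral decay at which the partition begins to limit accuracy. (Sections 3.2 and 3.3, proofs in Appendix B)

## 2 The effective spline geometry of TopK SAEs

### 2.1 A primer on TopK partitions

An *encoder* consists of $d$ affine scores $\ell_i(x)=\langle w_i,x\rangle+b_i$ on $\mathbb R^n$, where the $w_i$ are the rows of $W_{\rm enc}$. We rank indices by score, breaking ties by index, and write $S(x)$ for the top $K\le d$. The code $z(x)$ keeps these scores and zeroes the rest. A TopK SAE outputs $W_{\rm dec}z(x)+b_{\rm dec}$. Up to boundaries and ties, the cells $\Omega_S=\{x:S(x)=S\}$ form a $K^{\text{th}}$-order power diagram, and every such diagram arises in this way [4].

A distribution is *log-concave* if it has a density with concave logarithm. It is *isotropic* if it has mean zero and identity covariance. We write $\mu_A$ for $\mu$ conditioned on $A$, and $H,h,I$ for entropy, differential entropy and mutual information, in nats. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants unless stated otherwise. Throughout,

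$$\Gamma_m:=1+K\big((d/K)^{2/m}-1\big),\qquad s:=\log(d/K),\qquad L:=1+s.$$

For $n/2\le m\le n$, this quantity has two regimes:

$$\Gamma_m\asymp 1+Ks/n\quad\text{if }s\le n,\qquad\qquad \Gamma_m\asymp Ke^{2s/m}\quad\text{if }s\ge n.\tag{2.1}$$

### 2.2 How many cells can an encoder use?

**Definition 2.1 (Effective number of cells).** Given an encoder and a distribution $\mu$, let $N_\varepsilon$ be the least number of cells whose union has mass at least $1-\varepsilon$.

**Theorem 2.2.** *Let $n\ge2$, $K\le n$ and $0<\varepsilon\le1/2$, and let $\mu$ be log-concave on $\mathbb R^n$. Every encoder satisfies*

$$N_\varepsilon\le\big(e^{C/\varepsilon}\,\Gamma_n\big)^{n/2},$$

*and some encoder satisfies $N_\varepsilon\ge(c\,\Gamma_n)^{n/2}$.*

For example, take $K=n/2$ and $d=n^2$. There are $n^{\Theta(n)}$ possible supports, but $O(\log n)^{n/2}$ of them account for 99% of the data.

**Note 2.3.** Counting non-empty cells cannot prove this. Let $2K\le n$, $w_i=(i,i^2,\dots,i^n)$ and $b_i=0$. For each $K$-set $S$, some $x$ has $\ell_i(x)=\text{const}-\prod_{a\in S}(i-a)^2$ for all $i$. Thus all $\binom dK$ cells have interior points. Giving them equal mass also shows that an assumption on $\mu$ is needed.

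### 2.3 A noisy input almost determines the support

Our main tool concerns hyperplane arrangements. Let $u_1,\dots,u_q$ be affine functions with $\pi_i:=\mathbb P(u_i(X)>0)\in(0,1)$, and let $f_i$ be the density of $u_i(X)$. Define

$$k:=\sum_i\pi_i,\qquad \Lambda:=\sum_i f_i(0)\,\mathbb E[-u_i(X)\mid u_i(X)<0].$$

Here $k$ is the expected number of active half-spaces, and $\Lambda$ is an affine-invariant measure of their total boundary.

**Theorem 2.4.** *Let $X$ be isotropic and log-concave, let $Z$ be an independent standard Gaussian vector, and let $B=\{i:u_i(X)>0\}$. For every $M\ge1$,*

$$H\big(B\mid X+Z/\sqrt M\big)\le Cn+4k+2\Lambda/M.$$

Cutting each coordinate into $t$ equally likely intervals gives $\Lambda\asymp tn$ and resolves distances of order $1/t$, but it has $k\asymp tn$. Theorem 2.4 says that an arrangement with the same $\Lambda$ and with $k\lesssim n$ only resolves distances of order $1/\sqrt t$.

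TopK has an input-dependent threshold. We reduce it to arrangements by random sampling, in the manner of Clarkson and Shor [5]. From now on, put

$$r:=\min(K,\lceil n/L\rceil),\qquad M:=K/r.$$

Since $M\le\min(K,1+KL/n)$, (2.1) gives

$$Me^{2L/m}\lesssim\Gamma_m\qquad\text{for }K\le n\text{ and }n/2\le m\le n.\tag{2.2}$$

**Theorem 2.5.** *Fix an encoder with $K\le n$. Let $\mu$ be isotropic and log-concave, let $\mu(A)\ge\varepsilon>0$, and let $X\sim\mu_A$. There are a random variable $\Xi$, jointly distributed with $X$, and a function $\check X$ of $\Xi$ such that*

$$I\big(X;\Xi,S(X)\big)\le L+\frac n2\log M+\frac{Cn}\varepsilon,\qquad \mathbb E\|X-\check X\|^2\le\frac{2n}{\varepsilon M}.$$

## 3 A scaling law for reconstruction

### 3.1 SAEs, local PCA, and arbitrary decoders

**Definition 3.1 (Cellwise autoencoder).** Given an encoder, a *cellwise autoencoder* is a map of the form $\hat x(x)=\psi_S(P_Sx)$ for $x\in\Omega_S$. Each $P_S$ is an orthogonal projection of rank $K$, and each $\psi_S$ is any measurable map into $\mathbb R^n$.

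This includes TopK SAEs, TopK encoders followed by decoders of any size and depth, and rank-$K$ local PCA on the cells.

**Theorem 3.2.** *Let $X$ be isotropic and log-concave on $\mathbb R^n$, and let $K\le n/2$.*

*(i) For every encoder, every cellwise autoencoder satisfies*

$$\frac1n\,\mathbb E\|X-\hat x(X)\|^2\ \ge\ \frac{c}{1+K\big((d/K)^{2/(n-K)}-1\big)}=\frac c{\Gamma_{n-K}}.$$

*(ii) For some encoder, rank-$K$ local PCA has relative error at most $C/\Gamma_{n-K}$.*

*(iii) If $K\log(d/K)\le n^2$, the bound in (ii) is attained by a TopK SAE with no biases and with $W_{\rm dec}$ a scalar multiple of $W_{\rm enc}^T$.*

In particular, at every width up to $Ke^n$, the optimal TopK SAE has relative error

$$\Theta\!\left(\frac1{1+\frac Kn\log\frac dK}\right).$$

**Note 3.3.** The class in Definition 3.1 is invariant under translating and scaling the data. Suppose the data are an arbitrary signal plus $\sigma$ times independent isotropic log-concave noise. Conditioning on the signal, part (i) gives squared error at least $c\sigma^2n/\Gamma_{n-K}$.

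### 3.2 Shared decoding vectors vs. the partition

We now keep a shared dictionary and free the partition. The construction is matching pursuit [14] in the blockwise form used for sparse regression codes [17], and we include its analysis only for comparison.

**Proposition 3.4.** *Let $n\ge2$ and $d\ge3K$. For every isotropic $X$ there is a piecewise linear autoencoder with relative error at most $(3K/d)^{K/n}$. It has at most $\binom dK$ regions, and on each it uses $K$ out of $d$ shared decoding vectors.*

For $K=n/2$ and $2n\le d\le e^n$, we obtain the following optimal errors.

| Partition | Decoder | Relative error |
|---|---|---|
| $K^{\text{th}}$-order power diagram | shared dictionary | $\Theta(1/\log(d/n))$ |
| $K^{\text{th}}$-order power diagram | local PCA, or any cellwise map | $\Theta(1/\log(d/n))$ |
| unrestricted | shared dictionary | $O(\sqrt{n/d})$ |

For $C/n\le\varepsilon\le c$, reaching error $\varepsilon$ therefore takes width $ne^{\Theta(1/\varepsilon)}$ in the first two rows, and $O(n/\varepsilon^2)$ in the third.

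### 3.3 Power-law spectra

Because the constants are dimension-free, the law also applies to anisotropic data.

**Theorem 3.5.** *Let $X$ have independent, centred, log-concave coordinates with variances $j^{-\alpha}$, $j=1,\dots,n$, where $\alpha>1$ and $\alpha\neq2$. Suppose $d\ge2K$, $L\le K$ and $n\ge2\lceil KL\rceil$. Up to constants depending only on $\alpha$, the infimum of the squared error over TopK SAEs is*

$$K^{1-\alpha}\,\big(\log(ed/K)\big)^{-\min(\alpha-1,\,1)}.$$

**Note 3.6.** For Gaussian data, Shannon's distortion–rate function at rate $\log\binom dK$ has order $(KL)^{1-\alpha}$, by reverse water-filling [7]. TopK SAEs are thus within a constant of this benchmark when $\alpha<2$. They lose a factor of order $L^{\alpha-2}$ when $\alpha>2$.

## 4 Conclusions and limitations

On isotropic log-concave data, the best signal-to-noise ratio of a TopK SAE grows only about linearly in $K$, whereas that of matching pursuit grows exponentially. The cause is the power diagram. Since the lower bound covers all parameters, it limits every training method, including the PAM-SGD algorithm of [4]. A gain beyond a constant factor over the best tied SAE requires a different way of choosing the support.

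Our constants are not optimised, so the results give scaling and do not give numerical predictions for a particular model. Real activations need not be log-concave, and for them Note 3.3 controls only a dense noise component. We have not determined the error for $K>n/2$, the optimum with shared decoding vectors when $K\log(d/K)>n^2$, or the critical case $\alpha=2$.

## A Proofs in Section 2

We use standard facts about entropy [7], and the Efron–Stein, Harris and Gaussian Poincaré inequalities [3]. We also use Prékopa's theorem that marginals and survival functions of log-concave distributions are log-concave. Two deeper results are needed.

**Entropic Blaschke–Santaló inequality** (Fathi [10, Theorem 1.1 and equation (2)]). If $X,V$ in $\mathbb R^n$ have finite second moments and entropies, and $\mathbb EX=0$, then

$$h(X)+h(V)\le n\log(2\pi)+\sup\mathbb E\langle X',V\rangle,\tag{A.1}$$

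where the supremum is over all couplings of $V$ with a copy $X'$ of $X$.

**Slicing theorem** (Klartag and Lehec [13, equation (6)], using [12]). If $X$ is isotropic and log-concave on $\mathbb R^n$ with density $g$, then

$$h(X)\ge-Cn,\qquad \sup g\le C^n.\tag{A.2}$$

The second bound follows from the first because $\sup g\le e^{n-h(X)}$ [2].

### A.1 Pulling the cells apart

*Proof of Theorem 2.4.* We translate each cell by its own vector. After this translation the cell can be recognised despite the noise, and (A.1) shows that the translation adds little entropy.

**Step 1: one-dimensional estimates.** Abbreviate $u_i=u_i(X)$, and put

$$\lambda_i=f_i(0)/\pi_i,\qquad\beta_i=2\lambda_i,\qquad a_i^+=\mathbb E[u_i\mid u_i>0],\qquad a_i^-=\mathbb E[-u_i\mid u_i<0].$$

The logarithm of the survival function lies below its tangent at zero. Hence $\mathbb P(u_i>t)\le\pi_ie^{-\lambda_it}$ for all real $t$. Integrating over $t>0$ gives $a_i^+\le1/\lambda_i$. For the negative side,

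$$\mathbb E[e^{\beta_iu_i};u_i\le0]=\int_{-\infty}^0\beta_ie^{\beta_it}\,\mathbb P(t<u_i\le0)\,dt\le\pi_i\Big(\frac{\beta_i}{\beta_i-\lambda_i}-1\Big)=\pi_i.$$

Therefore

$$f_i(0)a_i^+\le\pi_i,\qquad \mathbb Ee^{-\beta_i|u_i|}\le2\pi_i.\tag{A.3}$$

**Step 2: the translation.** For $J\subseteq\{1,\dots,q\}$, write $\sum_{i\in J}\beta_iu_i(x)=\langle\theta_J,x\rangle+c_J$. Define

$$Y=X+Z/\sqrt M,\qquad V=Y+\theta_B/M.$$

Since $h(V\mid B)=h(Y\mid B)$, we have

$$H(B\mid Y)=H(B\mid V)+h(V)-h(Y).\tag{A.4}$$

**Step 3: recognising $B$ from $V$.** Consider the probability distribution on subsets

$$\nu(J\mid V)\propto\exp\Big(\langle\theta_J,V\rangle+c_J-\frac{\|\theta_J\|^2}{2M}\Big).$$

With $\Delta=\theta_J-\theta_B$, substituting the definition of $V$ gives

$$\frac{\nu(J\mid V)}{\nu(B\mid V)}=\exp\Big(-\sum_{i\in J\triangle B}\beta_i|u_i|\Big)\exp\Big(\frac{\langle\Delta,Z\rangle}{\sqrt M}-\frac{\|\Delta\|^2}{2M}\Big).$$

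Given $X$, the last factor has mean one. Sum over $J$ and apply Jensen's inequality in $Z$. By (A.3),

$$H(B\mid V)\le\mathbb E\log\frac1{\nu(B\mid V)}\le\mathbb E\log\prod_i\big(1+e^{-\beta_i|u_i|}\big)\le2k.\tag{A.5}$$

**Step 4: the entropy of $V$.** Let $X'$ be a copy of $X$, coupled in any way with $(X,Z)$. Every coupling with $V$ can be realised like this. By Cauchy–Schwarz, $\mathbb E\langle X',Y\rangle\le2n$. Since $X$ is centred,

$$\mathbb E\langle X',\theta_B\rangle=\sum_i\beta_i\,\mathbb E\big[\mathbf 1_{i\in B}\,(u_i(X')-\mathbb Eu_i)\big].$$

Now $\mathbf 1_{i\in B}u_i(X')\le\max(u_i(X'),0)$, which has mean $\pi_ia_i^+$. Also $-\mathbb Eu_i\le a_i^-$. Thus

$$\mathbb E\langle X',\theta_B\rangle\le\sum_i\beta_i\pi_i(a_i^++a_i^-)=2\sum_if_i(0)(a_i^++a_i^-)\le2(k+\Lambda).$$

By (A.1), $h(V)\le Cn+2(k+\Lambda)/M-h(X)$. Finally, $h(Y)\ge h(X)\ge-Cn$ by (A.2). Substituting these bounds and (A.5) into (A.4) proves the theorem. ∎

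### A.2 From arrangements to power diagrams

The next lemma is a boundary form of a standard integration by parts inequality for log-concave densities; compare [6].

**Lemma A.1.** *Let $\mu$ have log-concave density $g$, taken to vanish off the interior of its support. Let $R$ be open and convex with $\mu(R)>0$, and let $\bar x$ be the mean of $\mu_R$. Let $F_1,\dots,F_q$ be disjoint subsets of $\partial R$, with $F_i$ relatively open in a hyperplane $\Pi_i$. Then*

$$\sum_i\operatorname{dist}(\bar x,\Pi_i)\int_{F_i}g\ \le\ n\,\mu(R).$$

*Proof.* For $0<t<1$ put $R_t=(1-t)R+t\bar x\subseteq R$. By log-concavity,

$$\mu(R_t)\ge(1-t)^n\mu(R)\,\mathbb E_{\mu_R}\big[(g(\bar x)/g)^t\big]\ge(1-t)^n\mu(R).$$

The second step uses Jensen's inequality and $\log g(\bar x)\ge\mathbb E_{\mu_R}\log g$. Hence $\mu(R\setminus R_t)\le nt\mu(R)$.

The sets $\{\bar x+a(y-\bar x):y\in F_i,\ 1-t<a<1\}$ are disjoint subsets of $R\setminus R_t$. Their masses are

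$$\operatorname{dist}(\bar x,\Pi_i)\int_{1-t}^1a^{n-1}\int_{F_i}g\big(\bar x+a(y-\bar x)\big)\,dy\,da.$$

Divide by $t$ and let $t\to0$. As $g$ is lower semicontinuous, Fatou's lemma gives the claim. ∎

*Proof of Theorem 2.5.* We first work under a law $\mathbb P$ with three independent ingredients: $X\sim\mu$, a standard Gaussian $Z$, and a random set $T\subseteq[d]$. The set $T$ contains each index independently with probability $p=r/(2K)=1/(2M)$.

**Step 1: a coarse partition.** If $|T|\ge r$, call the $r^{\text{th}}$ best index in $T$ the *pivot*. Let $Q_T(J,j)$ be the region where the pivot is $j$ and the $r-1$ better indices of $T$ form the set $J$. Up to a null set, each comparison of two indices holds on an open half-space, everywhere, or nowhere. We take $Q_T(J,j)$ to be the corresponding intersection, which is open and convex.

These regions form a partition $\mathcal Q_T$. Let $Q$ be the region containing $X$, and let $B\subseteq[d]$ be the set of all indices that outrank the pivot at $X$. If $|T|<r$, put $\mathcal Q_T=\{\mathbb R^n\}$ and $B=[d]$.

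Reading down the ranking, $|B|$ is at most the waiting time for $r$ successes in Bernoulli($p$) trials. Counting labels $(J,j)$ bounds the number of regions. So

$$\mathbb E|B|\le2K,\qquad \mathbb E|\mathcal Q_T|\le1+r\binom drp^r\le1+r2^{-r}e^{rL}\le e^{rL}.\tag{A.6}$$

Given $(T,Q)$, the vector $X$ has the log-concave law $\mu_Q$, and $B$ is determined by the signs of $u_i=\ell_i-\ell_j$ for $i\notin T$. Discard the $u_i$ whose comparison is almost surely constant on $Q$. Let $k(T,Q)$ and $\Lambda(T,Q)$ be the quantities of Section 2.3 for the remaining ones, and set both to zero if $|T|<r$. By (A.6), $\mathbb Ek\le2K$.

**Step 2: the boundary term satisfies $\mathbb E\Lambda\le2nM$.** For $i\in T$ define

$$\Phi(T,i)=\sum_{(J,j)}\operatorname{dist}\big(\bar x_{Q_T(J,j)},\{\ell_i=\ell_j\}\big)\int_{Q_{T\setminus\{i\}}(J,j)\cap\{\ell_i=\ell_j\}}g.$$

Here $\bar x_R$ is the mean of $\mu_R$. The sum is over regions of $\mathcal Q_T$ of positive mass with $i\notin J\cup\{j\}$ and $w_i\ne w_j$. For a fixed region, the domains of integration for different $i$ are disjoint parts of its boundary. Lemma A.1 therefore gives $\sum_{i\in T}\Phi(T,i)\le n$.

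Now let $i\notin T$ be an index retained for $Q=Q_T(J,j)$. Then $Q_{T\cup\{i\}}(J,j)=Q\cap\{u_i<0\}$. With $f_i$ and $a_i^-$ computed under $\mu_Q$, this region contributes

$$\frac{a_i^-}{\|\nabla u_i\|}\cdot\|\nabla u_i\|\,\mu(Q)f_i(0)=\mu(Q)f_i(0)a_i^-$$

to $\Phi(T\cup\{i\},i)$. Consequently,

$$\mathbb E\Lambda\le\mathbb E\sum_{i\notin T}\Phi(T\cup\{i\},i)=\frac{1-p}p\,\mathbb E\sum_{i\in T}\Phi(T,i)\le\frac np=2nM.$$

**Step 3: the side information.** Let $\Sigma_Q$ be the covariance of $\mu_Q$, and set

$$Y=\Sigma_Q^{-1/2}(X-\bar x_Q)+Z/\sqrt M,\qquad\Xi=(T,Q,Y),\qquad\check X=\bar x_Q+\Sigma_Q^{1/2}Y.$$

Both $k$ and $\Lambda$ are affine-invariant. Applying Theorem 2.4 given $(T,Q)$ and averaging, we obtain

$$H(B\mid\Xi)\le Cn+8K+4n\lesssim n.\tag{A.7}$$

By the law of total variance, $\mathbb E\|X-\check X\|^2=\mathbb E\operatorname{tr}\Sigma_Q/M\le n/M$.

**Step 4: ensuring that $B$ contains the support.** Write $S=S(X)$. Given $X$, the size $|T\cap S|$ is Binomial($K,p$), with mean $r/2$. So the event $|T\cap S|<r$ has a probability $p_0\ge1/2$ that does not depend on $X$. On this event, $S\subseteq B$.

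Let $\mathcal E=\{X\in A,\ |T\cap S|<r\}$, and use primes for quantities under $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$. Under $\mathbb P'$ we have $X\sim\mu_A$, and $Z$ is still a standard Gaussian independent of $(X,T)$. Also $\mathbb P'\le(2/\varepsilon)\mathbb P$, which gives the required bound on $\mathbb E'\|X-\check X\|^2$.

By the chain rule,

$$I'(X;\Xi,S)\le I'(X;T)+H'(Q\mid T)+I'(X;Y\mid T,Q)+H'(S\mid\Xi).$$

We bound the four terms in turn.

- The first is at most the relative entropy of the $\mathbb P'$-law of $(X,T)$ from $\mu_A\otimes\mathbb P_T$. This equals $\log(1/p_0)\le\log2$.
- By (A.6), the second is at most $\log\mathbb E'|\mathcal Q_T|\le rL+\log(2/\varepsilon)$, and $rL\le L+n$.
- The third is at most $h'(Y)-h(Z/\sqrt M)\le\frac n2\log(1+2M/\varepsilon)$, because $\mathbb E'\|Y\|^2\le2n/\varepsilon+n/M$.
- The fourth is at most $H'(B\mid\Xi)+\mathbb E'|B|\log2$, because $S\subseteq B$. Since $\mathbb P(\mathcal E)H'(B\mid\Xi)\le H(B\mid\Xi,\mathbf 1_{\mathcal E})\le H(B\mid\Xi)$, it is at most $Cn/\varepsilon$ by (A.6) and (A.7).

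Their sum is at most $L+\frac n2\log M+Cn/\varepsilon$. ∎

### A.3 Random encoders

We use random spherical rows, as in [9], and track the dependence on $n$ and $K$.

**Lemma A.2.** *Let $n\ge2$ and $K\le n$, and let $X$ be isotropic. There are an encoder without biases, a scalar $\kappa$ and vectors $v_S$ such that*

$$\mathbb E\|X-\kappa W_{\rm enc}^Tz(X)\|^2+\mathbb E\operatorname{dist}(X,\mathbb Rv_{S(X)})^2\le Cn/\Gamma_{n-1}.$$

*Proof.* If $d<256K$ or $\Gamma_{n-1}\le2$, then $\Gamma_{n-1}\le C$ and $\kappa=0$ suffices. Assume otherwise. Take $D=\lfloor d/2\rfloor$ independent uniform unit vectors $w_i$. Use the rows $\pm w_i$, with an extra zero row if $d$ is odd. Let $v_S$ be the sum of the rows in $S$.

Fix a unit vector $x$, and choose signs so that $w_i=t_ix+\sqrt{1-t_i^2}\,\xi_i$ with $t_i\ge0$. Given the $t_i$, the $\xi_i$ are independent centred unit vectors orthogonal to $x$. The encoder selects the $K$ largest $t_i$. Let $\tau$ be the $(K+1)^{\text{th}}$ largest $t_i^2$, and put $G_a=\sum_{i\in S}t_i^a$ for $a=1,2$.

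Deleting a selected index lowers $G_a$ by $t_i^a-\tau^{a/2}$, and deleting any other index leaves it unchanged. The Efron–Stein inequality therefore gives

$$\operatorname{Var}G_2\le\mathbb E\sum_{i\in S}t_i^2(t_i^2-\tau),\qquad\operatorname{Var}G_1\le\mathbb E\sum_{i\in S}(t_i^2-\tau).$$

The components orthogonal to $x$ contribute $\mathbb E\sum_{i\in S}t_i^2(1-t_i^2)$ and $\mathbb E\sum_{i\in S}(1-t_i^2)$ respectively. Adding these,

$$\mathbb E\Big\|x-\frac{\sum_{i\in S}t_iw_i}{\mathbb EG_2}\Big\|^2\le\frac{\mathbb E[G_2(1-\tau)]}{(\mathbb EG_2)^2},\qquad\mathbb E\Big\|x-\frac{v_S}{\mathbb EG_1}\Big\|^2\le\frac{K(1-\mathbb E\tau)}{(\mathbb EG_1)^2}.$$

Both $G_2$ and $\tau$ increase with each $t_i$, so Harris's inequality gives $\mathbb E[G_2(1-\tau)]\le\mathbb EG_2\,(1-\mathbb E\tau)$. As $G_a\ge K\tau^{a/2}$, both errors are at most

$$\frac{1-\mathbb E\tau}{K(\mathbb E\sqrt\tau)^2}.\tag{A.8}$$

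To estimate $\tau$, project $w_i$ onto a plane containing $x$, with polar coordinates $(\rho,\omega)$. Then $t_i^2=\rho^2/(1+\tan^2\omega)$, with $\rho$ and $\omega$ independent. For $0<\delta\le1$ we have $\mathbb P(1-\rho^2\le\delta)=\delta^{(n-2)/2}$ and $\mathbb P(\tan^2\omega\le\delta)\ge\sqrt\delta/2$. Hence

$$\mathbb P\big(t_i^2\ge\varphi(\delta)\big)\ge\tfrac12\delta^{(n-1)/2},\qquad\text{where }\varphi(\delta):=\frac{1-\delta}{1+\delta}.$$

Let $U_i$ be the upper-tail probability of the observed $t_i^2$, so that the $U_i$ are independent and uniform on $[0,1]$. Then

$$t_i^2\ge\varphi\big((2U_i)^{2/(n-1)}\big),\tag{A.9}$$

which is trivially true when the argument exceeds one.

The $(K+1)^{\text{th}}$ smallest value $U$ has $\mathbb EU\le4K/d$ and $\mathbb EU^2\le(6K/d)^2$. Put $\delta=(2U)^{2/(n-1)}$ and $\delta_1=(16K/d)^{2/(n-1)}$. Jensen's inequality gives $\mathbb E\delta\le\delta_1$, and Markov's gives $\mathbb P(\delta\le\delta_1)\ge1/2$. Since $\tau\ge\varphi(\delta)$ and $\varphi$ is convex and decreasing,

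$$\mathbb E\tau\ge\varphi(\delta_1),\qquad\mathbb E\sqrt\tau\ge\tfrac12\sqrt{\varphi(\delta_1)}.$$

So (A.8) is at most $8/(K(\delta_1^{-1}-1))$. Because $d\ge256K$ and $\Gamma_{n-1}>2$, we have $K(\delta_1^{-1}-1)\gtrsim\Gamma_{n-1}-1\ge\Gamma_{n-1}/2$.

By rotation invariance, $\kappa=1/\mathbb EG_2$ does not depend on $x$. Scaling by $\|X\|$ and averaging over $X$ proves the bound on average over the rows, and hence for some choice of rows. ∎

### A.4 Counting the cells

*Proof of Theorem 2.2.* Invertible affine maps preserve the class of encoders, so we may assume that $\mu$ is isotropic.

For the upper bound, let $b=L+\frac n2\log M+Cn/\varepsilon$ be the bound in Theorem 2.5. Let $A$ be the union of the cells of mass less than $\varepsilon e^{-b}$. If $\mu(A)\ge\varepsilon$, then each cell has $\mu_A$-probability less than $e^{-b}$. For $X\sim\mu_A$ this gives $I(X;S)=H(S)>b$, contradicting Theorem 2.5. So the other cells carry mass at least $1-\varepsilon$. There are at most $e^b/\varepsilon$ of them, and (2.2) with $m=n$ gives the claim.

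For the lower bound, take the encoder of Lemma A.2. By Markov's inequality, with probability at least $3/4$,

$$\|X\|^2\le8n\qquad\text{and}\qquad\operatorname{dist}(X,\mathbb Rv_{S(X)})^2\le Cn/\Gamma_{n-1}.$$

Within one cell, these conditions confine $X$ to a cylinder of volume at most $C^n\Gamma_{n-1}^{-(n-1)/2}$. Any family of cells of total mass at least $1/2$ has mass at least $1/4$ inside its cylinders. By (A.2), $N_\varepsilon\ge c^n\Gamma_{n-1}^{(n-1)/2}$.

It remains to check that $\Gamma_{n-1}^{n-1}\ge c^n\Gamma_n^n$. If $s\le n$, then $\Gamma_n\le\Gamma_{n-1}$ and $\Gamma_n\lesssim n$. If $s\ge n$, then by (2.1) both powers are within a factor $C^n$ of $K^ne^{2s}$. ∎

## B Proofs in Section 3

*Proof of Theorem 3.2.* (i) Let $\eta=\mathbb E\|X-\hat x(X)\|^2/n$. Apply Theorem 2.5 with $A=\mathbb R^n$ and $\varepsilon=1$. By (A.2),

$$h(X\mid\Xi,S)\ge-L-\tfrac n2\log M-Cn.$$

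Given $S$, split $X$ into $P_SX$ and $P_S^\perp X$, in orthonormal coordinates of dimensions $K$ and $n-K$. We predict the first part by $P_S\check X$. Once it is known, so is $\hat x(X)$, and we predict the second part by $P_S^\perp\hat x(X)$. The Gaussian maximum entropy bound gives

$$\begin{aligned}h(X\mid\Xi,S)&=h(P_SX\mid\Xi,S)+h(P_S^\perp X\mid P_SX,\Xi,S)\\&\le\frac K2\log\frac{4\pi en}{KM}+\frac{n-K}2\log\frac{2\pi en\eta}{n-K}.\end{aligned}$$

Combine the two displays, using $K\log(n/K)\le n$ and $n-K\ge n/2$. This yields

$$\frac{n-K}2\log(M\eta)\ge-L-Cn.$$

Hence $\eta\gtrsim M^{-1}e^{-2L/(n-K)}\gtrsim1/\Gamma_{n-K}$ by (2.2).

(ii) Apply Lemma A.2 to the last $n-K+1$ coordinates of $X$. On $\Omega_S$, project onto the span of $v_S$ and the first $K-1$ coordinate axes. The squared error is at most $Cn/\Gamma_{n-K}$. Local PCA chooses the best affine $K$-plane in each cell, so it does at least as well.

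(iii) If $Ks\le n^2$, then $2s/(n-K)-2s/n\le4$. By (2.1), $\Gamma_{n-K}\lesssim\Gamma_n\le\Gamma_{n-1}$. The SAE of Lemma A.2 therefore suffices. ∎

*Proof of Proposition 3.4.* Draw $K$ independent blocks, each of $\lfloor d/K\rfloor$ independent uniform unit vectors. Start with residual $x$. For each block in turn, choose the vector whose inner product with the residual is largest in absolute value, and subtract the projection onto it. For a fixed sequence of choices, the sum of the subtracted terms is linear in $x$ and lies in the span of the $K$ chosen vectors. There are at most $(d/K)^K\le\binom dK$ sequences.

The minimum $U$ of $\lfloor d/K\rfloor$ uniform variables has $\mathbb EU^2\le2(K/d)^2$. Put $\delta_2=(3K/d)^{2/(n-1)}$. Each block is independent of the residual it receives. By (A.9) and Jensen's inequality, it multiplies the expected squared residual by at most

$$1-\varphi(\delta_2)=\frac{2\delta_2}{1+\delta_2}\le\sqrt{\delta_2}\le(3K/d)^{1/n}.$$

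Iterate over the blocks, average over $X$, and fix a dictionary that does at least as well as the average. ∎

*Proof of Theorem 3.5.* Constants in this proof may depend on $\alpha$.

For the lower bound, let $2K\le m\le n$. Condition on the last $n-m$ coordinates, and rescale the first $m$ to be isotropic. The first $m$ outputs, rescaled likewise, form a cellwise autoencoder on $\mathbb R^m$. As $s\le K\le m$, Theorem 3.2(i) and (2.1) bound the original error below by

$$\frac{c\,m^{1-\alpha}}{1+KL/m}.$$

The choice $m=2K$ gives $cK^{1-\alpha}/L$, and $m=2\lceil KL\rceil$ gives $c(KL)^{1-\alpha}$.

For the upper bound, put $K_0=\lfloor K/2\rfloor$, $K_1=K-K_0$ and $m=\lceil KL\rceil$. Use $K_0$ latents with scores $x_j+b$ for $j\le K_0$. The decoder copies these to the corresponding coordinates and subtracts $b$.

The remaining latents act on $y=(j^{\alpha/4}x_j)_{K_0<j\le m}$. Their scores are $\pm\langle w_i,y\rangle$ for $D=\lfloor(d-K_0)/2\rfloor\ge K_1$ independent standard Gaussian vectors $w_i$, with a zero score added if needed. Suppose for now that the first $K_0$ latents are always selected. The other selected latents then correspond to the set $S_1$ of the $K_1$ largest $|\langle w_i,y\rangle|$.

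Let $G$ be the sum of the $K_1$ largest of $D$ squared independent standard Gaussians. Splitting them into $K_1$ groups and taking the maximum of each shows $\mathbb EG\gtrsim KL$. The Gaussian Poincaré inequality gives $\operatorname{Var}G\le4\mathbb EG$. Set $\hat y=\sum_{i\in S_1}\langle w_i,y\rangle w_i/\mathbb EG$. Splitting each $w_i$ along and orthogonal to a fixed $y$,

$$\mathbb E(\hat y-y)(\hat y-y)^T=\frac{\operatorname{Var}G\;yy^T+\mathbb EG\,(\|y\|^2\mathrm{Id}-yy^T)}{(\mathbb EG)^2}\preceq\frac{4\|y\|^2}{\mathbb EG}\,\mathrm{Id}.$$

Decode $\hat x_j=j^{-\alpha/4}\hat y_j$ for $K_0<j\le m$, and $\hat x_j=0$ for $j>m$. For some choice of rows, the error is at most

$$\frac C{KL}\Big(\sum_{K_0<j\le m}j^{-\alpha/2}\Big)^2+\sum_{j>m}j^{-\alpha}.$$

This is $O((KL)^{1-\alpha})$ for $\alpha<2$, and $O(K^{1-\alpha}/L)$ for $\alpha>2$.

Finally, fix these rows. The first $K_0$ latents are indeed selected unless $\|X\|\ge c'b$, and on that event the output has norm at most $C'\|X\|$. Here $c',C'$ may depend on the rows but not on $b$. As $b\to\infty$, the error of the actual SAE therefore converges to the one just computed. ∎
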